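# Optimal Load and Fewer Queries for Collusion-Resistant Model Fingerprinting

Claude

*Autonomous unpublished manuscript*

## Abstract

A model owner who distributes $N$ fingerprinted copies of a language model wants to identify a member of any coalition of at most $K$ hosts, with error probability $\delta$. Nasery et al. showed that $O(2^KK^{K+1}\log(N/\delta))$ fingerprints suffice, assuming only that the coalition repeats any response on which its models agree. Under this assumption, the best fingerprinting codes use about $2K^2\ln(N/\delta)$ queries and insert about $K^2\ln(N/\delta)$ fingerprints into each copy. We improve both bounds for large $K$. Let $L=\ln(2N/(K\delta))$. We show that $(8/\pi^2+o(1))K^2L$ fingerprints per copy suffice. When $\ln(N/\delta)\gg\ln K$, we prove that $8/\pi^2$ is optimal among all schemes, over all response alphabets. We also show that, when a key may have different responses in different copies, $\frac89K^2L$ queries suffice. This is less than half the previous number, and is within 10% of optimal in the same regime.

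## 1 Introduction

A fingerprint is a key–response pair that is fine-tuned into a language model so that its owner can later recognize it through an API. Giving different fingerprints to different hosts also reveals whose copy is running. Hosts can counter this by pooling their copies and altering or withholding every response on which the copies disagree.

Nasery et al. [1, Proposition 5.3] proved that enough fingerprints defeat every such attack, with a bound that is superexponential in $K$. Their assumption on the coalition is the marking assumption of Boneh and Shaw [2]. Tardos codes [3] therefore already reduce the bound to $O(K^2\log(N/\delta))$, and later work brought the leading constant down to $2$ [5–9]. That is the bound to beat.

Model fingerprinting has two separate costs. The *load* is the number of fingerprints inserted into one copy, and it affects the utility of that copy. The *number of keys* is the number of queries in an audit, each of which may leak. *How small can these costs be if the coalition is constrained only when it is unanimous?*

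**Contributions.** Throughout, $L=\ln\frac{2N}{K\delta}$.

1. We give a scheme with load $(8/\pi^2+o(1))K^2L$ (Proposition 4.1). As in [1], each fingerprint is simply present in a copy or absent from it.
2. We give a scheme with several possible responses per key that uses $\frac89K^2L$ keys (Proposition 4.2). It improves both costs at once, even though the coalition may refuse to answer.
3. We prove a lower bound with constant $8/\pi^2$ on both costs, for arbitrary schemes and alphabets (Proposition 4.3). This determines the optimal load to first order.

| Leading terms for large $K$ | Keys | Load |
|---|---|---|
| Nasery et al. [1] | $O(2^KK^{K+1}\ln\frac N\delta)$ | $O(2^KK^{K}\ln\frac N\delta)$ |
| Best earlier codes [5–9] | $2K^2\ln\frac N\delta$ | $K^2\ln\frac N\delta$ |
| Proposition 4.1, any $\eta>0$ | $O_\eta(K^2L)$ | $(\frac8{\pi^2}+\eta)K^2L$ |
| Proposition 4.2 | $\frac89K^2L$ | $\frac89K^2L$ |
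| Lower bound, $\ln\frac N\delta\gg\ln K$ | $\frac8{\pi^2}K^2L$ | $\frac8{\pi^2}K^2L$ |

Note that $L\le\ln(N/\delta)$ for $K\ge2$. If $N=O(K)$ and $\delta$ is constant, our schemes use $O(K^2)$ keys instead of $O(K^2\log K)$.

## 2 Related Works

**Binary fingerprinting codes.** Tardos [3] introduced codes with a secret random bias in each position. He also proved an $\Omega(K^2\log(1/\varepsilon))$ lower bound over every alphabet, for a sufficiently small per-user error $\varepsilon$. Amiri and Tardos [5] and Huang and Moulin [6] identified the constant $2$ through the binary capacity game. Oosterwijk, Škorić and Doumen [7] reached it with per-user scores; see also [8, 9]. These constructions treat the two symbols symmetrically, so their load is about half their length.

**Larger alphabets.** Škorić, Katzenbeisser and Celik [4] introduced Dirichlet biases. With $q$ symbols the constant becomes $2/(q-1)$ in the *restricted digit model*, where the coalition must always return a symbol that it holds [7, 10]. That model excludes the refusal attack considered in [1], and Proposition 4.3 shows that its constants cannot be attained here once $q\ge4$. Variational descriptions of capacity in the combined digit model appear in [11, 12]. We know of no earlier scheme with a constant below $2$ under unanimity alone, and of no earlier determination of the optimal load.

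**Techniques that we borrow.** Our schemes follow the bias-and-score framework of [3, 4], with likelihood-type scores as in [7, 9]. The argument that integrates the coalition's expected score over the bias goes back to [3]; see also Steinke and Ullman [13], who save a logarithmic factor by allowing some false accusations. Our accusation rule has the form of the exponential mechanism [14]. The operator in Appendix A.3 is the classical Wright–Fisher generator [15].

In the lower bound, comparing $K$ colluders with $K-1$ through Rényi divergence follows [3], and the Fisher information functional comes from [6, 10]. The new ingredients are the two designs of Section 3, the response rule of Lemma A.3, and the weight selection of Lemma A.4.

## 3 Our Fingerprinting Approach

**Threat model.** Let $\Sigma$ be a finite set of response labels, with $0\in\Sigma$ denoting the base model's response. A *scheme* is a distribution over matrices $X\in\Sigma^{N\times M}$ together with tracing rules. Copy $i$ answers key $j$ with $X_{ij}$. The scheme has *load* at most $W$ if every row always has at most $W$ nonzero entries. The scheme of [1] has $\Sigma=\{0,1\}$.

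A nonempty coalition $C\subseteq[N]$ is fixed in advance. It knows the distribution of the scheme and its own rows, but none of the owner's other randomness. It produces answers $Y\in(\Sigma\cup\{\bot\})^M$ by any randomized strategy, where $\bot$ stands for a refusal or an unrecognized response. The only constraint is Assumption 5.2 of [1].

**Assumption 3.1 (Unanimity).** If $X_{ij}=a$ for all $i\in C$, then $Y_j=a$.

The tracing rule maps $Y$ to one host, or abstains. A scheme is *$(K,\delta)$-secure* if, for every coalition of size at most $K$ and every such strategy, it names a member of the coalition with probability at least $1-\delta$.

**How are hosts scored?** A *design* consists of a random probability vector $P$ on $\Sigma$ and bounded scores $s_y(P,b)$, for $y\in\Sigma\cup\{\bot\}$ and $b\in\Sigma$, such that $\sum_bP_b\,s_y(P,b)=0$. Write
$$S=\sup|s|,\qquad \rho=e^{S/K},\qquad v_y(P)=\sum_bP_b\,s_y(P,b)^2 .$$

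**Definition 3.2 (Fingerprinting with a design).** Draw independent copies $P^1,\dots,P^M$ of $P$, and then draw the entries $X_{ij}\sim P^j$ independently. Given $Y$, compute
$$E_i=\exp\sum_{j=1}^M\left(\frac{s_{Y_j}(P^j,X_{ij})}{K}-\frac{\rho\,v_{Y_j}(P^j)}{2K^2}\right)$$
and name host $i$ with probability $E_i/\sum_{i'}E_{i'}$.

Copies can be issued one at a time. Once the scores are tabulated, tracing takes $O(NM)$ arithmetic operations.

### 3.1 A design with small load

Keys that few copies hold add little load, so we skew the bias towards zero and adjust the scores to match. Let $\Sigma=\{0,1\}$, and fix $\kappa\in(0,\frac12)$ and a small $\epsilon>0$. Draw $p=P_1$ from $\mathrm{Beta}(\kappa,\frac12)$. With $\mathrm B$ the beta function, let
$$\omega(p)=\epsilon+\frac{\pi/2-2\epsilon}{\mathrm B(1-\kappa,\frac12)}\int_0^pt^{-\kappa}(1-t)^{-1/2}\,dt .$$
Put $\tau=K^{-3/2}$. For $p\in[\tau,1-\tau]$, the scores are
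$$s_1(p,b)=2(b-p)\,\omega'(p)\cot\omega(p),\qquad s_0(p,b)=s_\bot(p,b)=-2(b-p)\,\omega'(p)\tan\omega(p).$$
For all other $p$ the scores are zero.

### 3.2 A design with few keys

Here we use many responses, a few of which carry most of the mass at each key, and we count refusals as evidence. For $\beta\in(0,1)$ define
$$\Delta(\beta)=1-\beta^2\sum_{l\ge1}\frac1{l(l-\beta)} .$$
Let $|\Sigma|=q$, assume $q\Delta(\beta)>1$, and fix $\xi>1/(q\Delta(\beta))$. Draw $P$ from the Dirichlet distribution with all parameters equal to $\beta/q$. Put
$$u_m=\mathbb E\sum_bP_b^m=\prod_{l=1}^{m-1}\frac{l+\beta/q}{l+\beta},\qquad h_m(P)=\frac1{u_m}\sum_bP_b^m .$$
With $n=\lceil K^{3/2}\rceil$, define the polynomials
$$\psi=1+\beta-\beta\sum_{m=2}^n\frac{h_m}{m(m-1)},\qquad \phi_\bot=\psi,\qquad \phi_a=P_a-\frac1q+\xi\psi\quad(a\in\Sigma).$$
They are positive on the simplex by Lemma A.2. Let $e_b$ be the point mass at $b$, and let $D_bF(P)=\nabla F(P)\cdot(e_b-P)$. The scores are
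$$s_y(P,b)=2D_b\ln\phi_y(P).$$
They are centered because $\sum_bP_b(e_b-P)=0$.

## 4 Security against Collusion

**Theoretical guarantees.** In the statements below, $K_0$ does not depend on $N$ or $\delta$.

**Proposition 4.1.** *For every $\kappa\in(0,\frac12)$ and $\eta>0$ there is $K_0$ such that, for all $N\ge K\ge K_0$ and $\delta\in(0,1)$, there is a $(K,\delta)$-secure scheme over $\{0,1\}$ with*
$$M\le\left(\frac{4\cot\pi\kappa}{\pi(1-2\kappa)}+\eta\right)K^2L,\qquad W\le\left(\frac{8\kappa\cot\pi\kappa}{\pi(1-4\kappa^2)}+\eta\right)K^2L .$$

As $\kappa\to\frac12$, the two constants tend to the known values $2$ and $1$. At $\kappa=\frac14$ they are $8/\pi\approx2.55$ and $8/(3\pi)\approx0.849$. As $\kappa\to0$, the load constant tends to $8/\pi^2\approx0.811$.

**Proposition 4.2.** *Let $\beta\in(0,1)$ and $q\ge2$ satisfy $q\Delta(\beta)>1$, and let*
$$c>\left[2\beta\left(1-\frac1{q\Delta(\beta)}\right)\right]^{-1}.$$
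*There is $K_0$ such that, for all $N\ge K\ge K_0$ and $\delta\in(0,1)$, there is a $(K,\delta)$-secure scheme with $q$ responses per key and $W\le M\le cK^2L$. In particular, one may take $c=8/9$ when $q\ge2^{15}$.*

Small alphabets already help. Since $\Delta(\frac12)=1-\ln2$, the constant is below $2$ for every $q\ge7$. Here $M$ counts keys: each copy stores at most $M$ pairs, although different copies may store different responses to one key. For $K<K_0$, using the scheme for $K_0$, with dummy hosts if necessary, still gives $M=O(K^2L)$.

**Can any scheme do better?** The next bound places no restriction on how $X$ is generated or how tracing is done.

**Proposition 4.3.** *For every $\eta\in(0,\frac12)$ there are $K_0$ and $A$ such that the following holds. If $N\ge K\ge K_0$ and $0<\delta\le\frac12$, then every $(K,\delta)$-secure scheme, over any finite alphabet, has load*
$$W\ge\left(\frac8{\pi^2}-\eta\right)K^2\left(\ln\frac N\delta-A\ln K\right).$$
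*The same bound holds for $M$.*

The attack behind the load bound recognizes the base response and can return it, as the threat model allows. The bound on $M$ does not need this ability, because refusal can play the role of the base response.

**Corollary 4.4.** *Let $W^*$ and $M^*$ be the least load and the least number of keys of a $(K,\delta)$-secure scheme for $N\ge K$ hosts. If $K\to\infty$, $\delta\le\frac12$ and $\ln(N/\delta)/\ln K\to\infty$, then*
$$\frac{W^*}{K^2\ln(N/\delta)}\to\frac8{\pi^2},\qquad \frac8{\pi^2}-o(1)\le\frac{M^*}{K^2\ln(N/\delta)}\le\frac89 .$$

The corollary is immediate from the three propositions, which are proved in Appendix A.

## 5 Conclusion

For large coalitions in much larger populations, the optimal number of fingerprints per model is $(8/\pi^2+o(1))K^2\ln(N/\delta)$, and one response per key attains it. Allowing several responses per key cuts the best known number of queries by a factor of $9/4$. The exact constant for queries remains open, between $8/\pi^2$ and $8/9$.

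We have not computed the thresholds $K_0$, so we claim no improvement in constants for small coalitions. Like the guarantee in [1], ours assume that the copies retain their fingerprints.

## A Proofs

All asymptotic notation refers to $K\to\infty$ and is uniform in $N$, $\delta$ and the coalition's strategy.

### A.1 Reduction to one key

In the *one-key experiment*, we draw $P$ and then draw $U_1,\dots,U_K$ independently from $P$. The answer $Y$ is any randomized function of $U=(U_1,\dots,U_K)$ that obeys unanimity. The *gain* is
$$G=\sum_{i=1}^Ks_Y(P,U_i)-\tfrac12v_Y(P).$$

**Lemma A.1.** *Suppose that a sequence of designs, indexed by $K$, satisfies*
$$S=o(K),\qquad\sum_y\mathbb Ev_y(P)=O(1),\qquad\mathbb EG\ge\gamma-o(1),$$
*where $\gamma>0$ and the last bound is uniform over one-key strategies. Fix $c>1/\gamma$. For large $K$, all $N\ge K$ and all $\delta\in(0,1)$, Definition 3.2 with $M=\lceil cK^2L\rceil$ is $(K,3\delta/4)$-secure.*

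*Proof.* First consider a host $i\notin C$. The inequality $e^z\le1+z+\frac12z^2e^{|z|}$ gives
$$\sum_bP_b\,e^{s_y(P,b)/K}\le \exp\left(\rho v_y(P)/(2K^2)\right).$$
Given the biases and $Y$, the entries of row $i$ are still independent with laws $P^j$. Hence $\mathbb EE_i\le1$.

Next extend $C$ to a fixed set $C^+$ of exactly $K$ hosts. The answers are a randomized function of the rows of $C^+$ and obey unanimity for $C^+$.

In the one-key experiment, put $Z=\sum_is_Y(P,U_i)-\frac\rho2v_Y(P)$. Since $\rho\to1$, we have $\mathbb EZ\ge\gamma-o(1)$ and $|Z|\le KS+\rho S^2/2=o(K^2)$. Also
$$\mathbb EZ^2\le2\sum_y\mathbb E\Big(\sum_is_y(P,U_i)\Big)^2+\frac{\rho^2}2\sum_y\mathbb Ev_y^2\le\Big(2K+\frac{\rho^2S^2}2\Big)\sum_y\mathbb Ev_y=o(K^2).$$
Let $r=3/(c\gamma-1)$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, every one-key strategy satisfies
$$\mathbb Ee^{-rZ/K^2}\le\exp\left(-r(\gamma-o(1))/K^2\right).\tag{1}$$

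Let $Z_j$ be the corresponding quantity for $C^+$ at key $j$. Given the rows of $C^+$ and $Y$, the biases are independent, and the law of $P^j$ depends only on column $j$ of those rows. The conditional expectation of $\prod_je^{-rZ_j/K^2}$ therefore factors over $j$.

Bound each factor by its maximum over the answers allowed for that column. These maxima are independent. Each has expectation bounded by (1), because choosing the maximizing answer is a one-key strategy. Markov's inequality now gives, for large $K$,
$$\mathbb P\Big(\sum_jZ_j<K^2L\Big)\le e^{-rL(c\gamma-1-o(1))}\le e^{-2L}\le\delta/4 .$$

We have $\frac1K\sum_{i\in C^+}\ln E_i=K^{-2}\sum_jZ_j$. Outside the event above, the AM–GM inequality therefore yields $\sum_iE_i\ge Ke^L=2N/\delta$. The probability of naming an innocent host is thus at most
$$\frac\delta4+\frac\delta{2N}\,\mathbb E\sum_{i\notin C}E_i\le\frac{3\delta}4.\qquad\blacksquare$$

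### A.2 Proof of Proposition 4.1

Use the design of Section 3.1. Both $\tan\omega$ and $\cot\omega$ are at most $\cot\epsilon$. Hence $S=O(\tau^{-1/2})=O(K^{3/4})$ and $v_y=O(p(1-p)\omega'^2)=O(1)$.

Let $f$ be the density of $p$. By the choice of $\omega$, the product $f(p)\,p(1-p)\,\omega'(p)$ equals the constant
$$a_\epsilon=\frac{\pi/2-2\epsilon}{\mathrm B(\kappa,\frac12)\,\mathrm B(1-\kappa,\frac12)} .$$
For a one-key strategy, let $\theta(p)=\mathbb P(Y=1\mid p)$, which is a polynomial. Differentiating the product measure gives
$$\mathbb E\Big[1_{Y=1}\sum_i(U_i-p)\,\Big|\,p\Big]=p(1-p)\theta'(p).$$
The same expression with $1_{Y\ne1}$ has the opposite sign. Therefore
$$\begin{aligned}\mathbb EG&=2a_\epsilon\int_\tau^{1-\tau}\Big[(\cot\omega+\tan\omega)\theta'-\omega'\big(\theta\cot^2\omega+(1-\theta)\tan^2\omega\big)\Big]dp\\&=2a_\epsilon\Big[\omega+\theta\cot\omega-(1-\theta)\tan\omega\Big]_\tau^{1-\tau}.\end{aligned}$$
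Unanimity gives $\theta(\tau)\le K\tau$ and $1-\theta(1-\tau)\le K\tau$, and $K\tau\to0$. So $\mathbb EG\ge\gamma-o(1)$ with $\gamma=2a_\epsilon(\pi/2-2\epsilon)$. By the reflection formula for the gamma function,
$$\lim_{\epsilon\to0}\frac1\gamma=\frac2{\pi^2}\,\mathrm B(\kappa,\tfrac12)\,\mathrm B(1-\kappa,\tfrac12)=\frac{4\cot\pi\kappa}{\pi(1-2\kappa)} .$$
Lemma A.1, with $\epsilon$ small and $c$ close to $1/\gamma$, gives the bound on $M$ with error at most $3\delta/4$.

It remains to bound the load. The number of ones in a row is $\mathrm{Binomial}(M,\bar p)$, where $\bar p=2\kappa/(1+2\kappa)$. Replace every row with more than $W=(1+\epsilon)\bar pM$ ones by the zero row. By the Chernoff bound, the probability that any row is replaced is at most
$$Ne^{-\epsilon^2\bar pM/3}\le\frac{\delta K}2\exp\left(L-\epsilon^2\bar pcK^2L/3\right)\le\frac\delta4$$
for large $K$, since $L\ge\ln2$. The modified scheme is therefore $(K,\delta)$-secure. Multiplying the constant for $M$ by $\bar p$ gives the stated constant for $W$. $\blacksquare$

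### A.3 Proof of Proposition 4.2

Write $\partial_{bc}=\partial_b-\partial_c$. For smooth functions on the simplex, define
$$\Gamma(F,H)=\sum_bP_b\,D_bF\,D_bH=\sum_{b<c}P_bP_c\,\partial_{bc}F\,\partial_{bc}H,\qquad\Gamma(F)=\Gamma(F,F),$$
$$\mathcal LF=\sum_{b<c}\Big(P_bP_c\,\partial_{bc}^2F+\frac\beta q(P_c-P_b)\,\partial_{bc}F\Big).$$
Under the Dirichlet law of Section 3.2,
$$\mathbb E\,\Gamma(F,H)=-\mathbb E[H\,\mathcal LF].\tag{2}$$
To see this, integrate the $(b,c)$ term by parts along each segment on which the other coordinates are fixed. On such a segment, the density times $P_bP_c$ is proportional to $(P_bP_c)^{\beta/q}$, which vanishes at both ends.

On a function of a single coordinate $t=P_a$, the operator acts by
$$\mathcal LF=t(1-t)F''+\beta(1/q-t)F'.\tag{3}$$

**Lemma A.2.** *We have $(\mathcal L+\beta)\psi=\beta(1+\beta/n)h_n$ and $\Delta(\beta)\le\psi\le2$.*

*Proof.* By (3) and the formula for $u_m$, we have $\mathcal Lh_m=m(m-1+\beta)(h_{m-1}-h_m)$ for $m\ge2$. Thus
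$$(\mathcal L+\beta)\frac{h_m}{m(m-1)}=\Big(1+\frac\beta{m-1}\Big)h_{m-1}-\Big(1+\frac\beta m\Big)h_m .$$
The sum over $m$ telescopes, and $h_1=1$. This proves the identity.

The upper bound on $\psi$ is clear. For the lower bound, let $b_m=\frac\beta m\prod_{l=1}^{m-1}(1+\beta/l)$, the coefficient of $t^m$ in $(1-t)^{-\beta}$. Then $\beta h_m/m\le\beta/(mu_m)\le b_m$, and $b_m\to0$. The recurrence $mb_m=(m-1+\beta)b_{m-1}$ can be written as
$$\frac{b_m}{m-1}=b_{m-1}-b_m+\beta\,\frac{b_{m-1}}{m-1}.$$
Moreover,
$$\sum_{m\ge1}\frac{b_m}m=\int_0^1\frac{(1-t)^{-\beta}-1}t\,dt=\int_0^1\frac{t^{-\beta}-1}{1-t}\,dt=\sum_{l\ge1}\frac\beta{l(l-\beta)} .$$
Hence $\sum_{m\ge2}b_m/(m-1)=\beta+1-\Delta(\beta)$, which gives $\psi\ge\Delta(\beta)$. $\blacksquare$

We now check the hypotheses of Lemma A.1.

**Size of the scores.** By Lemma A.2 and the choice of $\xi$, we have $\phi_a\ge P_a$, and every $\phi_y$ is bounded below by a positive constant independent of $K$.

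Since $|D_bh_m|\le m/u_m=O(m^{1+\beta})$, we get $|D_b\psi|=O(n^\beta)$ and so $S=O(K^{3\beta/2})$. The condition $\Delta(\beta)>0$ forces $\beta^2<1-\beta$. Hence $\beta<2/3$ and $S=o(K)$.

By (2) and Lemma A.2, $\mathbb E\Gamma(\psi)=-\mathbb E[\psi\mathcal L\psi]\le\beta\,\mathbb E\psi^2\le4$. As $v_y=4\Gamma(\phi_y)/\phi_y^2$ and $q$ is fixed, $\sum_y\mathbb Ev_y=O(1)$.

**The gain.** Let $\theta_y(P)=\mathbb P(Y=y\mid P)$. This is a linear combination of monomials $\mu=\prod_{i=1}^KP_{x_i}$. If $b$ occurs $n_b$ times among the $x_i$, then $D_b\mu=(n_b/P_b-K)\mu$. Since the scores are centered, it follows that
$$\mathbb E\Big[1_{Y=y}\sum_is_y(P,U_i)\,\Big|\,P\Big]=\sum_bP_b\,s_y(P,b)\,D_b\theta_y=2\Gamma(\ln\phi_y,\theta_y).$$
Apply (2), the equality $v_y=4\Gamma(\ln\phi_y)$, and the chain rule $\mathcal L\ln\phi=\mathcal L\phi/\phi-\Gamma(\ln\phi)$. This gives
$$\mathbb EG=-2\sum_y\mathbb E\Big[\theta_y\frac{\mathcal L\phi_y}{\phi_y}\Big].$$
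By (3), $(\mathcal L+\beta)(P_a-1/q)=0$. Setting $\xi_\bot=1$ and $\xi_a=\xi$ for $a\in\Sigma$, Lemma A.2 yields
$$\mathbb EG=2\beta-2\beta\Big(1+\frac\beta n\Big)\,\mathbb E\Big[h_n(P)\frac{\xi_Y}{\phi_Y(P)}\Big].\tag{4}$$

The function $h_n$ is a probability density with respect to the Dirichlet law. The reweighted law is obtained by choosing $I\in\Sigma$ uniformly and adding $n$ to the $I$th Dirichlet parameter. Under it, $\mathbb E(1-P_I)\le1/n$. So $P_I\to1$ in probability, and unanimity forces $Y=I$ except with probability at most $K/n=o(1)$.

The ratio $\xi_Y/\phi_Y$ is uniformly bounded, and it is at most $\xi/P_I$ when $Y=I$. The last expectation in (4) is therefore at most $\xi+o(1)$, and
$$\mathbb EG\ge2\beta(1-\xi)-o(1).$$
Take $\xi$ close to $1/(q\Delta(\beta))$ and apply Lemma A.1 with a constant slightly smaller than $c$, which absorbs the rounding of $M$.

**The constant $8/9$.** Let $\beta=0.565$. Since $l(l-\beta)\ge(l-0.8)(l+0.2)$, the terms with $l\ge3$ are bounded by a telescoping series, and
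$$\sum_{l\ge1}\frac1{l(l-\beta)}\le\frac1{0.435}+\frac1{2.87}+\frac1{2.2}<3.102 .$$
Thus $\Delta(\beta)>1-0.319225\cdot3.102>0.009$. For $q\ge2^{15}$ we have $q\Delta(\beta)>294$, and $1.13\,(1-1/294)>1.126>9/8$. $\blacksquare$

### A.4 Proof of Proposition 4.3

We construct an attack by $K$ hosts that any $K-1$ of them can imitate. If the load is too small, the imitation frames the missing host too often.

Fix $\Lambda\in(\pi^2/4,4)$ and $\epsilon\in(0,1)$. All constants in this subsection depend only on $\Lambda$ and $\epsilon$. In particular, they do not depend on $\Sigma$, $M$ or $X$. We keep the notation $D_b$ and $\Gamma$, and write $x$ for a probability vector on $\Sigma$.

The first lemma gives a response rule whose Fisher information is bounded by the mass of the nonzero responses.

**Lemma A.3.** *There are a constant $\zeta\in(0,\frac14)$ and a map $x\mapsto\theta(x)$ between probability vectors on $\Sigma$ with the following properties. Write $\varphi_y=\sqrt{\theta_y}$ and $d(x,b)=4\sum_y(D_b\varphi_y(x))^2$.*

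1. *For $a\ne0$, we have $\theta_a(x)=0$ if $x_a\le2\zeta$, and $\theta_a(x)=1$ if $x_a\ge1-2\zeta$.*
2. *Each $\varphi_y$ is smooth, has first and second partial derivatives of size $O(1)$, and satisfies $|D_b\varphi_y|=O(\sqrt{\varphi_y})$.*
3. *The function $d(\cdot,b)$ is $O(1)$, is $O(1)$-Lipschitz in $\ell_1$, and vanishes when $1-x_0<\zeta$.*
4. *$\sum_bx_b\,d(x,b)\le\Lambda(1-x_0)$.*

*Proof.* Start with $\alpha_*(t)=\frac\pi2(1-\sqrt{1-t})$ and $g_*=\sin^2\alpha_*$. Then $4(1-t)\alpha_*'^2=\pi^2/4$. With $z=\sqrt{1-t}$, the partial fraction expansion of the tangent gives
$$\frac{tg_*'(t)}{g_*(t)}=\frac{\pi(1-z^2)}{2z}\tan\frac{\pi z}2=2(1-z^2)\sum_{k=1,3,5,\dots}\frac1{k^2-z^2}\ge2 .$$
So $g_*(t)/t^2$ is nondecreasing, and $g_*(t)\le t^2$.

We now flatten both ends. For a small constant $\sigma\in(0,\frac14)$, choose a smooth convex $\chi:[0,1]\to[0,1]$ that vanishes on $[0,\sigma]$ and satisfies $\chi(1)=1$ and $\frac{\pi^2}4\max\chi'^2<\Lambda$. Convexity gives $\chi(t)\le t$ and $t\chi'(t)\ge\chi(t)$. Hence $\alpha=\alpha_*\circ\chi$ satisfies $4(1-t)\alpha'^2\le\frac{\pi^2}4\max\chi'^2$.

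Multiply $\alpha'$ by a smooth nonnegative factor that equals $1$ on $[0,1-\sigma]$, vanishes near $1$, and preserves $\int_0^1\alpha'$. Since $\alpha'$ is positive and integrable near $1$, the maximum of this factor can be taken arbitrarily close to $1$.

The resulting $\alpha$ is smooth and nondecreasing. It equals $0$ on $[0,\sigma]$ and $\pi/2$ on $[1-2\zeta,1]$, for some $\zeta\le\sigma/2$. With $g=\sin^2\alpha$, it satisfies
$$4(1-t)\alpha'^2\le\Lambda\ \text{ on }[0,1],\qquad g\le t^2\ \text{ and }\ tg'\ge2g\ \text{ on }[0,1-\sigma].\tag{5}$$

Set $\theta_a(x)=g(x_a)$ for $a\ne0$, and $\theta_0=1-\sum_{a\ne0}\theta_a$. Call $a\ne0$ *heavy* if $x_a>\sigma$. If two or more symbols are heavy, every coordinate is below $1-\sigma$, so $\theta_0\ge1-\sum_ax_a^2\ge\sigma$. If none is heavy, then $\theta_0=1$. Thus on the open set $\{\theta_0<\sigma\}$ there is a unique, locally constant heavy symbol $a$, and there $\theta_0=\cos^2\alpha(x_a)$. In particular $\theta(x)$ is a probability vector, and property 1 holds.

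At each point, $\varphi_y$ is therefore locally $\sin\alpha(x_a)$, or locally $\cos\alpha(x_a)$, or equal to $\sqrt{\theta_0}$ with $\theta_0\ge\sigma$ at that point. Its derivatives involve only heavy coordinates, of which there are at most $1/\sigma$. At most $1+1/\sigma$ of the $\varphi_y$ have nonzero derivatives at a given point. This gives the derivative bounds and property 3.

The bound $|D_b\varphi_y|=O(\sqrt{\varphi_y})$ is trivial in the third case. In the first two, extend $\alpha$ to $\mathbb R$ by constants and use $H'^2\le2\|H''\|_\infty H$, which holds for every nonnegative smooth $H$ on $\mathbb R$ by Taylor's theorem.

For property 4, put $g_a=g(x_a)$ and $j_a=4x_a(1-x_a)\alpha'(x_a)^2\le\Lambda x_a\le4$. Below, $a$ and $a'$ range over nonzero symbols. We have $4\Gamma(\varphi_a)=j_a(1-g_a)$. If at most one symbol is heavy, then $4\Gamma(\varphi_0)=\sum_aj_ag_a$. Otherwise $\theta_0>0$, all of (5) applies to every coordinate, and
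$$\begin{aligned}4\theta_0\Gamma(\varphi_0)=\Gamma(\theta_0)&=\sum_aj_ag_a(1-g_a)-\sum_{a\ne a'}x_ag'(x_a)\,x_{a'}g'(x_{a'})\\&\le\sum_aj_ag_a(1-g_a)-\sum_{a\ne a'}j_ag_ag_{a'}=\theta_0\sum_aj_ag_a .\end{aligned}$$
In both cases $\sum_bx_bd(x,b)=4\sum_y\Gamma(\varphi_y)\le\sum_aj_a\le\Lambda(1-x_0)$. $\blacksquare$

**Balancing the coalition.** Property 4 controls the average colluder, but the owner needs to catch only one. The coalition therefore weights its members, in a way that is stable when a member leaves.

Fix a matrix $X$ whose rows have at most $W$ nonzero entries, where $W>0$. For a probability vector $\lambda$ on a coalition, define
$$x^{j,\lambda}=\sum_i\lambda_ie_{X_{ij}},\qquad d_i(\lambda)=\epsilon+\frac1W\sum_jd(x^{j,\lambda},X_{ij}),\qquad\ell_i(\lambda)=K^2\lambda_i^2\,d_i(\lambda).$$
The load bound gives
$$\sum_j\big(1-x^{j,\lambda}_0\big)\le W.\tag{6}$$
So at most $W/\zeta$ keys contribute to $d_i(\lambda)$. By Lemma A.3, each $d_i$ is $O(1)$ and $O(1)$-Lipschitz in $\ell_1$, and
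$$\sum_i\lambda_id_i(\lambda)\le\Lambda+\epsilon.\tag{7}$$
For a nonzero vector $w$ of nonnegative integers, we use the same notation with $\lambda=w/\|w\|_1$. We write $w^{-i}$ for $w$ with coordinate $i$ deleted.

**Lemma A.4.** *There are constants $H,R$ and, for large $K$, thresholds $t_0<\dots<t_T\le\Lambda+3\epsilon$ with $1\le T\le K$, independent of $X$, such that the following holds. Let*
$$\mathcal G_k(C)=\big\{w\in\{0,\dots,H\}^C\setminus\{0\}:\ \max_i\ell_i(w)\le t_k\big\}.$$
*For every $C$ of size $K$ there is $k<T$ such that $\mathcal G_k(C)\neq\emptyset$ and, for every $i\in C$,*
$$w\in\mathcal G_k(C)\ \Rightarrow\ w^{-i}\in\mathcal G_{k+1}(C\setminus i),\qquad|\mathcal G_{k+1}(C\setminus i)|\le R\,|\mathcal G_k(C)| .$$

*Proof.* By Brouwer's fixed point theorem, there is a probability vector $\lambda$ on $C$ with $\lambda_i$ proportional to $d_i(\lambda)^{-1/2}$. All the $\ell_i(\lambda)$ then have a common value $\ell$. By (7) and Cauchy–Schwarz,
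$$\Lambda+\epsilon\ge\frac\ell{K^2}\sum_i\frac1{\lambda_i}\ge\ell .$$
As $d_i\ge\epsilon$, we have $K\lambda_i=O(1)$.

Put $w_i=\lceil mK\lambda_i\rceil$. The normalization $\lambda'$ of $w$ satisfies $K\lambda_i'\le K\lambda_i+1/m$, and hence $\|\lambda'-\lambda\|_1\le2/m$. For a large enough constant $m$, this gives $\max_i\ell_i(w)\le t_0:=\Lambda+2\epsilon$. The entries of $w$ are bounded by a constant $H$, so $\mathcal G_0(C)\ne\emptyset$.

Now let $w$ be any vector with $\max_i\ell_i(w)\le\Lambda+3\epsilon$. All its normalized weights are $O(1/K)$. Deleting one coordinate leaves a nonzero vector, multiplies the other normalized weights by $1+O(1/K)$, and moves $\lambda$ by $O(1/K)$ in $\ell_1$. Each remaining $\ell_i$ therefore increases by at most $c_1/K$, for a constant $c_1\ge1$. Set $t_k=t_0+kc_1/K$ and $T=\lfloor\epsilon K/c_1\rfloor$. The required implication then holds for every $k<T$.

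Finally, $1\le|\mathcal G_0(C)|\le\dots\le|\mathcal G_T(C)|\le(H+1)^K$. Some $k<T$ thus has
$$|\mathcal G_{k+1}(C)|/|\mathcal G_k(C)|\le(H+1)^{K/T}\le R,$$
for a constant $R$. Extension by zero embeds $\mathcal G_{k+1}(C\setminus i)$ in $\mathcal G_{k+1}(C)$, which finishes the proof. $\blacksquare$

**The two attacks.** A coalition $C$ of size $K$ takes the least $k$ given by Lemma A.4 and draws $w$ uniformly from $\mathcal G_k(C)$. It answers the keys independently, with $Y_j\sim\theta(x^{j,w})$. Let $\mathbb P_w$ be the law of $Y$ given $w$.

A coalition $C'$ of size $K-1$ draws $k$ uniformly from $\{0,\dots,T-1\}$ and then $w'$ uniformly from $\mathcal G_{k+1}(C')$. If this set is empty, it returns a member's row. Otherwise it answers the keys independently. At key $j$, with $x'=x^{j,w'}$, it proceeds as follows.

- If $x'_a>1-\zeta$ for some $a\in\Sigma$, it answers $a$.
- Otherwise we call the key *active*. With $\mathcal R=\{0\}\cup\{a:x'_a\ge\zeta\}$, it answers $y\in\mathcal R$ with probability
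$$Q_y=\frac{\theta_y(x')+K^{-5/2}}{1+|\mathcal R|K^{-5/2}} .$$

Let $\mathbb Q_{w'}$ be this law. Both attacks use only the coalition's own rows, and both obey unanimity.

**Lemma A.5.** *Let $\Phi=(1+\epsilon)(\Lambda+4\epsilon)W/(2K^2)$. For large $K$, every $w\in\mathcal G_k(C)$, every $i\in C$ and every set $\mathcal A$ of answer vectors,*
$$\mathbb Q_{w^{-i}}(\mathcal A)\ge e^{-\Phi}\,\mathbb P_w(\mathcal A)^{1+1/\epsilon}.$$

*Proof.* Fix a key $j$, and write $x=x^{j,w}$, $x'=x^{j,w^{-i}}$ and $b=X_{ij}$. Then $x=(1-\lambda_i)x'+\lambda_ie_b$, where $\lambda_i=O(1/K)$ is below $\zeta$ for large $K$. If the key is not active, property 1 of Lemma A.3 shows that both attacks give the same deterministic answer.

Suppose the key is active. Then $|\mathcal R|=O(1)$, and $\theta(x)$ is supported on $\mathcal R$. With $F(r)=r^{1+\epsilon}-1-(1+\epsilon)(r-1)$,
$$\sum_{y\in\mathcal R}\theta_y(x)^{1+\epsilon}Q_y^{-\epsilon}=1+\sum_{y\in\mathcal R}Q_y\,F\big(\theta_y(x)/Q_y\big).\tag{8}$$
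Fix $y\in\mathcal R$ and put $u=\varphi_y(x)$ and $z=\sqrt{Q_y}$. Then $z\ge\frac12K^{-5/4}$ and $z=\varphi_y(x')+O(K^{-5/4})$. Taylor's theorem gives
$$u-z=\lambda_iD_b\varphi_y(x)+O(K^{-5/4}).$$

If $u\ge K^{-1/2}$, then $u/z=1+O(K^{-1/2})$. Expanding $F$ at $1$ gives
$$z^2F(u^2/z^2)=\big(2\epsilon(1+\epsilon)+o(1)\big)(u-z)^2=2\epsilon(1+\epsilon)\lambda_i^2\big(D_b\varphi_y(x)\big)^2+o(K^{-2}).$$

If $u<K^{-1/2}$, then property 2 gives $D_b\varphi_y(x)=O(K^{-1/4})$. Hence $u-z=O(K^{-5/4})$ and $u/z=O(1)$. Since $F(r)=O((r-1)^2)$ on bounded sets, $z^2F(u^2/z^2)=O(K^{-5/2})$.

So (8) is at most $1+\frac12\epsilon(1+\epsilon)\lambda_i^2d(x,b)+o(K^{-2})$, uniformly. By (6), at most $W/\zeta$ keys are active. Multiplying over keys, and summing over the support of $\mathbb Q_{w^{-i}}$, we obtain
$$\sum_Y\mathbb P_w(Y)^{1+\epsilon}\,\mathbb Q_{w^{-i}}(Y)^{-\epsilon}\le\exp\Big(\frac{\epsilon(1+\epsilon)W}{2K^2}\big(\ell_i(w)+o(1)\big)\Big)\le e^{\epsilon\Phi}.$$
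Hölder's inequality now gives $\mathbb P_w(\mathcal A)^{1+\epsilon}\le e^{\epsilon\Phi}\,\mathbb Q_{w^{-i}}(\mathcal A)^\epsilon$. $\blacksquare$

**Completing the proof.** Consider a $(K,\delta)$-secure scheme with load at most $W$. Let $\operatorname{acc}(C,i)$ be the probability that host $i$ is named when $C$ runs the attack for its size.

Fix $C$ of size $K$ and $i\in C$. Condition on all of the owner's randomness, and let $\mathcal A$ be the set of answer vectors on which $i$ is named. Let $k$ be the index used by $C$. The map $w\mapsto w^{-i}$ is at most $(H+1)$-to-one. By Lemma A.4, the attack by $C\setminus i$ therefore lands in $\mathcal A$ with probability at least
$$\frac1{KR(H+1)}\cdot\frac1{|\mathcal G_k(C)|}\sum_{w\in\mathcal G_k(C)}\mathbb Q_{w^{-i}}(\mathcal A).$$
Apply Lemma A.5, and then Jensen's inequality over $w$ and the owner's randomness. This yields
$$\operatorname{acc}(C\setminus i,\,i)\ge\frac{e^{-\Phi}}{KR(H+1)}\operatorname{acc}(C,i)^{1+1/\epsilon}.$$

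Since $\delta\le\frac12$, every $C$ of size $K$ has a member with $\operatorname{acc}(C,i)\ge1/(2K)$. On the other hand, every $C'$ of size $K-1$ has $\sum_{i\notin C'}\operatorname{acc}(C',i)\le\delta$. Summing over coalitions gives
$$\binom N{K-1}\,\delta\ \ge\ \binom NK\frac{e^{-\Phi}(2K)^{-1-1/\epsilon}}{KR(H+1)} .$$
We have $\binom NK/\binom N{K-1}=(N-K+1)/K\ge N/K^2$. Hence $\Phi\ge\ln(N/\delta)-A\ln K$ for a constant $A$, that is,
$$W\ge\frac{2K^2}{(1+\epsilon)(\Lambda+4\epsilon)}\Big(\ln\frac N\delta-A\ln K\Big).$$
Taking $\epsilon$ small and $\Lambda$ close to $\pi^2/4$ proves the bound on the load.

For the bound on $M$, apply the same argument with $\bot$ in the role of $0$ and all labels in $\Sigma$ regarded as nonzero. Every row then has exactly $M$ nonzero entries. $\blacksquare$
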